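# An Uncertainty Principle for Tensor Tubal Rank under Linear Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tubal rank of an $n_1\times n_2\times n_3$ tensor depends on the linear transform applied to its tubes. We ask whether a tensor can have low tubal rank under two unrelated transforms without having low tubal rank under all of them. For the identity and the discrete cosine transform (DCT) it can: rank $r$ under both is compatible with rank of order $r\sqrt{n_3}$ under a third transform, and this order is the largest possible. Our main result is that a random orthogonal transform removes this loss. With probability one, every tensor of tubal rank at most $r$ under both a fixed and a random orthogonal transform has tubal rank at most $Cr$ under every transform. The constant $C$ is absolute, the slices may have any size, and the tensor may be chosen after the transforms. As an application, the tensor robust PCA decomposition under a random transform is unique up to rank $O(r)$ when any fixed fraction below one half of the frontal slices is destroyed. No incoherence is assumed. Under the DCT, the ambiguity can have rank of order $rn_3$.

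## I. Introduction

Multiway data such as videos and spectral images are often modeled as low-rank tensors. The t-product [3] gives a computable notion of rank for this purpose. One applies the discrete Fourier transform (DFT) to every tube and takes the largest rank of a frontal slice. This is the tubal rank. The DFT may be replaced by any invertible transform [4], so a single tensor has a whole family of tubal ranks.

Tensor robust principal component analysis (TRPCA), like its matrix predecessor [2], seeks a decomposition
$$\mathcal X=\mathcal L+\mathcal S$$
into a low-rank tensor and a corruption. Lu and Zhou [1] prove exact recovery under every orthogonal transform, and Song, Ng and Zhang [5] treat unitary transforms. These guarantees need incoherent singular vectors and randomly placed errors. The deterministic theory in [6] also relies on incoherence. In [1], the DCT and a random orthogonal matrix (ROM) behave alike on synthetic tensors built for each transform, but the ROM performs badly on images for which the DCT works well. This suggests a question: *which tensors have low rank under both?*

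Some do for a trivial reason. If a few row and column directions cover all frontal slices, then every transform gives low rank. The issue is whether there are other examples.

For a single tube, this is the setting of the classical uncertainty principles. Coherence gives the square-root bounds of Donoho and Stark [7] and of Elad and Bruckstein [8]. A linear bound holds when all minors of the change of basis are nonzero. This is true for a ROM and for the DFT of prime length [10]. We will see that nonvanishing minors no longer suffice for matrix slices. The closest operator-valued results known to us concern entropy with quantum side information. They give a coherence bound for two bases [11], and stronger bounds for large families such as $n_3+1$ mutually unbiased bases [12]. We know of no earlier uncertainty principle for tubal rank.

We first prove a coherence bound for tubal rank. It is sharp for the DFT at every length, including prime lengths. We then prove that a single ROM improves it by a factor of order $\sqrt{n_3}$, which is optimal. Up to a constant, the trivial examples are then the only ones.

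Section II defines the ranks. Section III states the two uncertainty principles. Section IV gives extremal examples and the application to TRPCA, and Section V concludes. The longer proofs are in the Appendix.

## II. Tensor Tubal Rank and Maximal Rank under Linear Transforms

### A. Notations

Tensors and matrices may be real or complex. The frontal slices of $\mathcal A$ are $A^{(1)},\dots,A^{(n_3)}$. We write $[N]=\{1,\dots,N\}$ and $\langle A,B\rangle=\operatorname{tr}(A^*B)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. All projections are orthogonal.

For a tuple $B=(B_1,\dots,B_N)$ of matrices of equal size, put
$$\operatorname{wt}(B)=\sum_i\operatorname{rank}B_i,\qquad g(B)=\max_{x\in\mathbb C^N}\operatorname{rank}\sum_i x_iB_i .$$
Thus $g(B)\le\operatorname{wt}(B)$. We denote by $P_i$ and $Q_i$ the projections onto the ranges of $B_i$ and $B_i^*$.

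### B. Maximal Rank

An invertible $n_3\times n_3$ matrix $L$ acts by $L(\mathcal A)^{(k)}=\sum_jL_{kj}A^{(j)}$. Scaling $L$ changes no rank, so we normalize the condition $L^\top L=\ell I$ of [1] to $\ell=1$.

**Definition 1.** The *tubal rank* and the *mean rank* of $\mathcal A$ under $L$ are
$$t_L(\mathcal A)=\max_k\operatorname{rank}L(\mathcal A)^{(k)},\qquad r_L(\mathcal A)=\frac1{n_3}\sum_k\operatorname{rank}L(\mathcal A)^{(k)} .$$
The *maximal rank* is $g(\mathcal A)=g(A^{(1)},\dots,A^{(n_3)})$.

A nonzero polynomial vanishes only on a null set of real points. Hence, for a fixed tensor, almost every orthogonal $L$ gives $t_L(\mathcal A)=g(\mathcal A)$. In particular, $g(\mathcal A)$ is the largest tubal rank of $\mathcal A$ over all transforms.

The next fact goes back to Flanders [13]. It shows that a small maximal rank always has the trivial explanation described above.

**Proposition 1.** *For every tuple $B$ there are projections $\Pi,\Pi'$ of rank $g(B)$ such that*
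$$(I-\Pi)B_i(I-\Pi')=0\quad\text{for all }i. \tag{1}$$
*Let $\hat P_i$ project onto $\operatorname{range}P_i\cap\operatorname{range}\Pi$, and let $\hat Q_i$ project onto $\operatorname{range}Q_i\cap\operatorname{range}\Pi'$. Then*
$$\operatorname{rank}B_i\le\operatorname{tr}\hat P_i+\operatorname{tr}\hat Q_i\le\operatorname{tr}(\Pi P_i)+\operatorname{tr}(\Pi'Q_i). \tag{2}$$

*Proof.* Take $B_0$ of largest rank in the span, and let $\Pi,\Pi'$ project onto the ranges of $B_0,B_0^*$. In suitable orthonormal bases, $B_0=\operatorname{diag}(D,0)$ with $D$ invertible. For small $\epsilon$, the Schur complement of the leading block of $B_0+\epsilon B_i$ vanishes, by maximality of the rank. Its first-order term is the lower right block of $B_i$. This proves (1).

The matrices $(I-\Pi)B_i$ and $B_i(I-\Pi')$ have ranks $\operatorname{rank}B_i-\operatorname{tr}\hat P_i$ and $\operatorname{rank}B_i-\operatorname{tr}\hat Q_i$. By (1) and the Frobenius rank inequality, these sum to at most $\operatorname{rank}B_i$. This is the first inequality in (2). The second follows from $\hat P_i\preceq\Pi,P_i$ and $\hat Q_i\preceq\Pi',Q_i$. ∎

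## III. Tubal Rank under Two Transforms and the Uncertainty Guarantee

### A. A Coherence Bound

**Theorem 1.** *Let $L,M$ be unitary and let $\mu=\max_{j,k}|(ML^{-1})_{kj}|$. Every tensor satisfies*
$$g(\mathcal A)\le\mu n_3\sqrt{r_L(\mathcal A)\,r_M(\mathcal A)} .$$

For $n_1=n_2=1$ this is the inequality of [8]. Since $\mu\ge n_3^{-1/2}$, the factor $\mu n_3$ is never smaller than $\sqrt{n_3}$. Section IV shows that this loss does occur for the DFT and the DCT.

### B. Main Results

**Theorem 2.** *For every $\eta\in(0,1]$ there is $c(\eta)>0$ with the following property. Fix $n_3$ and a real orthogonal $M$. For Haar-almost every real orthogonal $L$, the inequality*
$$\sum_{k\in S}\operatorname{rank}L(\mathcal A)^{(k)}+\sum_{k\in T}\operatorname{rank}M(\mathcal A)^{(k)}\ \ge\ c(\eta)\,n_3\,g(\mathcal A) \tag{3}$$
*holds simultaneously for all $n_1,n_2$, all $\mathcal A\in\mathbb C^{n_1\times n_2\times n_3}$, and all $S,T\subseteq[n_3]$ with $|S|+|T|\ge(1+\eta)n_3$.*

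*In particular, with the absolute constant $C=1/c(1)$, every tensor and every transform $L'$ satisfy*
$$t_{L'}(\mathcal A)\le C\big(r_L(\mathcal A)+r_M(\mathcal A)\big).$$

We make three comments.

1. The order of (3) is optimal, since its left side is at most $2n_3g(\mathcal A)$. The excess $\eta n_3$ is also needed, since a nonzero tube can vanish in any $n_3-1$ prescribed coordinates.
2. The content lies in the uniformity. For a fixed tensor, a ROM gives rank $g(\mathcal A)$ in every slice. Here the tensor may depend on $L$ and may have arbitrarily many more parameters than $L$.
3. The scalar proof does not extend. All minors of a DFT of prime length are nonzero [10], yet this transform violates (3) by a factor of order $\sqrt{n_3}$.

We deduce Theorem 2 from an explicit construction. For a scalar matrix $H$ with $N$ columns, call a tuple $B$ a *solution of $H$* if $\sum_iH_{ai}B_i=0$ for every row $a$. The following notion extends the spark of [9].

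**Definition 2.** The *rank spark* $\sigma(H)$ is the infimum of $\operatorname{wt}(B)/g(B)$ over all nonzero complex solutions of $H$, of all matrix sizes.

We always have $\sigma(H)\ge1$. The rank spark depends only on the row space of $H$. It does not decrease when rows are added or columns are deleted.

**Theorem 3.** *For every $\eta\in(0,1)$ there is $c_0(\eta)>0$ such that, for every $N$, some $\{0,\pm1\}$ matrix $H$ with $N$ columns and at most $\eta N$ rows has $\sigma(H)\ge c_0(\eta)N$. For fixed $\eta$, it can be constructed in time polynomial in $N$.*

Take $n_3$ independent vectors in $\ker H$ as the columns of a tall transform. Its rows are $O(n_3)$ fixed rational points. Evaluating at these points approximates the generic rank of every linear matrix in $n_3$ variables within a constant factor, whatever the matrix size. By comparison, the approximation scheme of [24] reaches the factor $1-\epsilon$, but uses polynomially many points that depend on the input.

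The proof adapts several earlier ideas.

- We put the row and column spaces in isotropic position, as in [14], [15]. A related scaling gives rank bounds in [16].
- We combine coherence with hashing to pass the square-root bound, following the scalar constructions of Indyk [17] and of Guruswami, Lee and Razborov [18]. Our projections do not commute, so we need the quantum-proof extractor of [19].
- We use the result as the inner code of an expander code [20], [21]. A local constraint may act on either the row spaces or the column spaces. We therefore place each coordinate in three constraints, so that two of them must act on the same side.
- We transfer the bound from one special code to generic ones. A transfer of this kind is used for product expansion in [23].

## IV. Examples and Application

### A. Sharpness for the DFT and the DCT

In this section, indices start at zero. The examples have tubal rank one. Replacing each slice by its Kronecker product with $I_r$ multiplies all ranks by $r$.

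Let $n=\lfloor\sqrt{n_3}\rfloor$ and $\omega=e^{2\pi \mathrm i/n_3}$. Set
$$A^{(j)}_{ab}=\omega^{j(a+nb)},\qquad 0\le a,b<n .$$
Every frontal slice has rank one. The nonzero DFT slices are multiples of the $n^2$ matrix units. So the tubal rank is one under both the identity and the DFT, while $g(\mathcal A)=\lfloor\sqrt{n_3}\rfloor$. By Theorem 1, this is exactly the largest possible value.

The DCT has entries $L_{kj}=w_k\cos(k\theta_j)$, where $\theta_j=\pi(j+\frac12)/n_3$, $w_0=\sqrt{1/n_3}$ and $w_k=\sqrt{2/n_3}$ for $k>0$. Let $n=\lfloor\sqrt{n_3/2}\rfloor$ and $\beta_b=(2n-1)b+n-1$. Set
$$A^{(j)}_{ab}=\cos(a\theta_j)\cos(\beta_b\theta_j),\qquad 0\le a,b<n .$$
Every frontal slice has rank at most one. The DCT of tube $(a,b)$ has support $\{\beta_b-a,\beta_b+a\}$, and these sets are disjoint and lie in $[0,n_3)$. Thus each DCT slice has at most one nonzero entry, and the slices span all $n\times n$ matrices. This real tensor has $g(\mathcal A)=\lfloor\sqrt{n_3/2}\rfloor$, against the bound $\sqrt{2n_3}$ of Theorem 1.

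### B. Application to TRPCA with Destroyed Frontal Slices

Fix $0\le\alpha<1/2$. Call $\mathcal X=\mathcal L+\mathcal S$ an *$(r,s,\alpha)$-decomposition* if $t_L(\mathcal L)\le r$ and all but at most $\alpha n_3$ frontal slices of $\mathcal S$ have rank at most $s$. For example, an adversary may overwrite $\alpha n_3$ whole frames of a video, and $s$ rows or columns in each other frame.

**Corollary 1.** *For almost every orthogonal $L$, any two $(r,s,\alpha)$-decompositions $\mathcal L+\mathcal S=\mathcal L'+\mathcal S'$ satisfy*
$$g(\mathcal L-\mathcal L')\le\frac{2(r+s)}{c(1-2\alpha)} .$$
*Hence $\mathcal L$ and $\mathcal L'$ agree exactly after removing $O_\alpha(r+s)$ row and column directions, the same for all slices.*

*Proof.* Apply (3) to $\mathcal L-\mathcal L'=\mathcal S'-\mathcal S$, with $M=I$ and $S=[n_3]$. Let $T$ consist of the slices that are exceptional in neither decomposition. Then $|T|\ge(1-2\alpha)n_3$, and the left side of (3) is at most $2(r+s)n_3$. The last claim is (1). ∎

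An ambiguity of rank $r$ is unavoidable once $\alpha n_3\ge1$. Indeed, a tensor with a single nonzero slice, of rank $r$, may be assigned to either component.

The corollary fails for the DCT. Let $n=\lfloor\alpha n_3\rfloor\ge1$ and $\phi_k=\pi k/n_3$, and define $\mathcal D$ by
$$L(\mathcal D)^{(k)}_{ab}=w_k\cos\big((a+\tfrac12)\phi_k\big)\cos(b\phi_k),\qquad 0\le a,b<n .$$
Its tubal rank is one. Tube $(a,b)$ of $\mathcal D$ equals $\frac12(e_{a+b}+e_j)$, where $j=|a-b+\frac12|-\frac12$. So only the first $2n-1$ slices of $\mathcal D$ are nonzero, and slice $n-1$ is an invertible antidiagonal matrix. Let $\mathcal X$ keep the first $n$ slices of $\mathcal D$ and vanish elsewhere. Then
$$\mathcal X=0+\mathcal X=\mathcal D+(\mathcal X-\mathcal D)$$
are two $(1,0,\alpha)$-decompositions. Their low-rank parts differ, in one slice, by a matrix of rank $\lfloor\alpha n_3\rfloor$.

## V. Conclusions

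The tubal ranks under one fixed and one random orthogonal transform determine the largest tubal rank of every tensor, up to an absolute constant. The identity together with the DCT or the DFT determines it only up to a factor of order $\sqrt{n_3}$. Transforms with the same guarantee in [1] can therefore behave very differently against adversarial errors.

Our results concern exact ranks and identifiability. We make no claim about stability under noise or about recovery by a convex program. The constant $c(\eta)$ given by the proof is very small, and its true value remains open.

## Appendix

### A. Balanced Tuples

Fix positive weights $w_i$. They all equal one, except in the proof of Theorem 1. A tuple of $n\times n$ matrices is *balanced with ratio $R$* if $g(B)=n\ge1$ and
$$\sum_iw_iP_i=\sum_iw_iQ_i=RI .$$
Taking traces gives $\sum_iw_i\operatorname{rank}B_i=Rn$.

**Lemma 1.** *For every nonzero tuple $B$ there are matrices $X,Y$ such that $(XB_iY)_i$ is balanced, with size $n\le g(B)$ and ratio $R\le\sum_iw_i\operatorname{rank}B_i/g(B)$.*

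*Proof.* Consider all tuples $B'=(XB_iY)_i$ of square matrices, of any size $n\ge1$, with $g(B')=n$. One of them has $n=g(B)$, and all have $n\le g(B)$. So the quantity $R=\sum_iw_i\operatorname{rank}B'_i/n$ takes finitely many values. Choose $B'$ with the least $R$ and, subject to that, the least $n$.

Let $V_i$ be the range of $B_i'$, and let $W$ be a proper nonzero subspace of $\mathbb C^n$. Multiply $B'$ on the left by a surjection with kernel $W$. The maximal rank becomes $n-\dim W$, and the $i$th rank drops by $\dim(V_i\cap W)$. Selecting suitable columns makes the tuple square with the same maximal rank, and increases no rank. Its ratio exceeds $R$ by the choice of $B'$. Therefore
$$\sum_iw_i\dim(V_i\cap W)<R\dim W. \tag{4}$$

It is known that (4) allows an isotropic position (compare [14], [15]). We include the argument. Let the columns of $U_i$ be an orthonormal basis of $V_i$, omitting zero subspaces. On positive definite matrices of determinant one, define
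$$\Phi(G)=\sum_iw_i\log\det(U_i^*GU_i).$$
Take a sequence of such matrices that leaves every compact set. Their log-eigenvalues $t_1\ge\dots\ge t_n$ sum to zero, and $t_1-t_n\to\infty$. Along a subsequence, the eigenbases converge to a unitary matrix $O$. Let $W_k$ be the span of its last $n-k$ columns.

Select independent rows of $O^*U_i$ greedily from the top. This gives a nonzero maximal minor whose row set $J_i$ has exactly $\dim(V_i\cap W_k)$ elements larger than $k$. The Cauchy–Binet formula and summation by parts give
$$\Phi(G)\ge\sum_iw_i\sum_{a\in J_i}t_a-O(1)=\sum_{k<n}(t_k-t_{k+1})\Big(R\dim W_k-\sum_iw_i\dim(V_i\cap W_k)\Big)-O(1).$$
By (4), this tends to infinity. Hence $\Phi$ has a minimizer $X^2$ with $X$ positive definite.

Differentiate $\Phi(Xe^{\epsilon Z}X)$ at $\epsilon=0$ for traceless Hermitian $Z$. It follows that the weighted sum of the projections onto the spaces $XV_i$ is scalar. By its trace, it equals $RI$.

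The same argument applies to the row spaces. Invertible left multiplication preserves row spaces, and invertible right multiplication preserves column spaces. So the two normalizations can be made together. ∎

The map $B_i\mapsto XB_iY$ preserves linear relations. Consequently, **$\sigma(H)$ is the infimum of the ratios of the balanced solutions of $H$.**

### B. Proof of Theorem 1

For any two members of a tuple, $\langle B_i,B_j\rangle=\langle P_jB_i,B_jQ_i\rangle$. Thus
$$|\langle B_i,B_j\rangle|\le\|P_jB_i\|_F\,\|B_jQ_i\|_F. \tag{5}$$

Assume $\mathcal A\ne0$. Let $B_j$ and $B'_k$ be its slices under $L$ and $M$, so that $B'_k=\sum_jU_{kj}B_j$ with $U=ML^{-1}$. Give the $B_j$ weight $w=\sqrt{r_M/r_L}$ and the $B_k'$ weight $1/w$. By Lemma 1, we may replace the combined tuple by a balanced one that satisfies the same relations and has ratio
$$R\le2n_3\sqrt{r_L(\mathcal A)r_M(\mathcal A)}\,/\,g(\mathcal A).$$

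Normalize $\sum_j\|B_j\|_F^2=1$. Since $U$ is unitary, the trace-one matrices $\rho=\sum_jB_jB_j^*$ and $\tilde\rho=\sum_jB_j^*B_j$ are unchanged if $B$ is replaced by $B'$. Put
$$x=\sum_j\operatorname{tr}(\rho P_j),\quad x'=\sum_k\operatorname{tr}(\rho P'_k),\quad y=\sum_j\operatorname{tr}(\tilde\rho Q_j),\quad y'=\sum_k\operatorname{tr}(\tilde\rho Q'_k).$$
Balance gives $wx+x'/w=wy+y'/w=R$, so $xx'$ and $yy'$ are at most $R^2/4$. Use (5) in both orders, together with Cauchy–Schwarz:
$$1=\sum_k\|B_k'\|_F^2\le\mu\sum_{j,k}|\langle B_j,B'_k\rangle|\le\mu\min\big(\sqrt{x'y},\sqrt{xy'}\big)\le\frac{\mu R}2 .$$
This proves the theorem. ∎

The same estimate gives our starting code.

**Lemma 2.** *For $N\ge2$ and $s\ge1$, some $s\times N$ sign matrix has rank spark at least $\sqrt{s/(4\ln N)}$.*

*Proof.* By Hoeffding's inequality and a union bound, some sign matrix has normalized columns $h_i$ with $|\langle h_i,h_j\rangle|\le\mu:=\sqrt{4\ln N/s}$ for $i\ne j$. Any solution satisfies $\sum_{i,j}\langle h_i,h_j\rangle\langle B_i,B_j\rangle=0$. If it is balanced with ratio $R$, then (5) and Cauchy–Schwarz give
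$$\sum_i\|B_i\|_F^2\le\mu\sum_{i\ne j}|\langle B_i,B_j\rangle|\le\mu R\sum_i\|B_i\|_F^2 .$$
Hence $R\ge1/\mu$. ∎

### C. Passing the Square-Root Bound

We use the following special case of a theorem of De, Portmann, Vidick and Renner.

**Lemma 3** ([19, Corollary 5.4]). *There is a function $\tau(N)=2^{O((\log\log N)^3)}=N^{o(1)}$ with the following property. For large $N$ and any power of two $q$ with $2\le q\le N/\tau(N)$, there are $t\le\tau(N)$ maps $f_1,\dots,f_t:[N]\to[q]$ such that*
$$\frac1t\sum_{y=1}^t\sum_{u=1}^q\Big\|\sum_{i:f_y(i)=u}P_i-\frac RqI\Big\|_*\le\frac{Rn}4 \tag{6}$$
*for every $n$ and all projections $P_1,\dots,P_N$ on $\mathbb C^n$ with $\sum_iP_i=RI$ and $R\ge\tau(N)q$.*

To match the terminology of [19], consider the state $\sum_ie_ie_i^*\otimes P_i/(Rn)$. Its second marginal is $I/n$. It is dominated by $R^{-1}I\otimes(I/n)$, so its conditional min-entropy is at least $\log_2R$. The maps $f_y$ form a quantum-proof strong extractor on $\lceil\log_2N\rceil$ input bits, with seed $y$ and error at most $1/8$. Inequality (6) is the defining property of such an extractor [19, Definition 3.2].

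**Lemma 4.** *Let $0<\gamma<1$. For every $\eta>0$ and all sufficiently large $N$, some $\{0,\pm1\}$ matrix with $N$ columns and at most $\eta N$ rows has rank spark at least $N^\gamma$.*

*Proof.* Lemma 2 proves the statement for $\gamma<1/2$. We show that if it holds for $\gamma$, then it holds for every exponent below $(1+\gamma)/2$. Iterating this proves the lemma.

Start with at most $\eta N/2$ equations of rank spark at least $N^\gamma$. Let $q$ be the largest power of two not exceeding $N^\gamma/\tau(N)$, and take the maps of Lemma 3. Let $s=\lfloor\eta N^{1-\gamma}/2\rfloor$. On each bucket $f_y^{-1}(u)$, impose the $s$ equations formed by the corresponding columns of the matrix in Lemma 2. These have rank spark at least $\kappa=\sqrt{s/(4\ln N)}$. We have added $tqs\le\eta N/2$ equations.

Let $B$ be a balanced solution of size $n$ and ratio $R$. The initial equations give $R\ge N^\gamma$, so (6) applies to both $(P_i)$ and $(Q_i)$. Let $g_{y,u}$ be the maximal rank of the subtuple on bucket $(y,u)$. For each $y$, the local equations give
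$$\sum_ug_{y,u}\le Rn/\kappa .$$
Proposition 1 gives projections $\Pi_{y,u},\Pi'_{y,u}$ of rank $g_{y,u}$ for each bucket. Sum (2) over $i$, average over $y$, and apply (6):
$$Rn\le\frac1t\sum_{y,u}\ \sum_{i:f_y(i)=u}\big[\operatorname{tr}(\Pi_{y,u}P_i)+\operatorname{tr}(\Pi'_{y,u}Q_i)\big]\le\frac{2R}q\cdot\frac{Rn}\kappa+\frac{Rn}2 .$$
Hence $R\ge q\kappa/4=N^{(1+\gamma)/2-o(1)}$. ∎

### D. Proof of Theorem 3

We need one elementary estimate.

**Lemma 5.** *If $P,E_1,E_2,E_3$ are projections and $\operatorname{rank}P=r$, then*
$$\sum_a\operatorname{tr}(PE_a)\le r+\Big(r\sum_{a\ne b}\operatorname{tr}(E_aE_b)\Big)^{1/2}.$$

*Proof.* Write $E_a=Z_aZ_a^*$, where $Z_a$ has orthonormal columns, and put $Z=[Z_1\ Z_2\ Z_3]$. The left side is at most the sum of the $r$ largest eigenvalues of $ZZ^*$. Its nonzero eigenvalues are those of $Z^*Z$, so this sum is at most $r+\sqrt r\,\|Z^*Z-I\|_F$. Finally, $\|Z^*Z-I\|_F^2=\sum_{a\ne b}\operatorname{tr}(E_aE_b)$. ∎

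*Construction.* For every square $q$, the Margulis–Gabber–Galil construction gives an explicit 8-regular multigraph on $q$ vertices. Its nontrivial normalized eigenvalues have modulus at most an absolute constant $\lambda_0<1$ [22, Section 8]. Take the $h$th power of this graph, which has degree $\sqrt d$ with $d=64^h$. Its normalized adjacency matrix $\Gamma$ satisfies
$$\|\Gamma-\mathbf 1\mathbf 1^\top/q\|\le\lambda:=d^{-\beta}$$
for an absolute constant $\beta\in(0,1)$.

Put $\kappa=d^{1-\beta/2}$. Fix $h$, depending only on $\eta$, so large that two conditions hold:

- $d\lambda/\kappa=d^{-\beta/2}\le1/192$.
- Lemma 4 gives a matrix $H_{\rm in}$ with $d$ columns, at most $\eta d/6$ rows, and $\sigma(H_{\rm in})\ge\kappa$.

Index $N=qd$ coordinates by the walks of length two in the powered graph, counted with multiplicity. Let walk $i$ visit $v_1(i),v_2(i),v_3(i)$. For $a\in[3]$ and $u\in[q]$, the bucket $(a,u)=\{i:v_a(i)=u\}$ has $d$ elements. Impose $H_{\rm in}$ on every bucket. This uses at most $\eta N/2$ equations.

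*Lower bound on the overlaps.* Let $B$ be a balanced solution of size $n$ and ratio $R$. Let $g_{a,u}$ be its maximal rank on bucket $(a,u)$. For each $a$,
$$\sum_ug_{a,u}\le Rn/\kappa. \tag{7}$$
Apply Proposition 1 within each bucket. Let $C_{a,u}$ and $C'_{a,u}$ be the sums of the resulting projections $\hat P_i$ and $\hat Q_i$ over that bucket. By (2),
$$\sum_{a,u}(\operatorname{tr}C_{a,u}+\operatorname{tr}C'_{a,u})\ge3Rn .$$
Rows and columns play symmetric roles, so we may assume $\sum_{a,u}\operatorname{tr}C_{a,u}\ge\frac32Rn$.

We have $\operatorname{rank}C_{a,u}\le g_{a,u}$ and $C_{a,u}\preceq\sum_{i\in(a,u)}P_i$. Let $E_{a,u}$ be the spectral projection of $C_{a,u}$ for the eigenvalues that are at least $\kappa/12$. Then
$$\sum_uE_{a,u}\preceq\frac{12R}\kappa I,\qquad\sum_u\|E_{a,u}\|_F^2=\sum_u\operatorname{tr}E_{a,u}\le\frac{Rn}\kappa, \tag{8}$$
and
$$\operatorname{tr}C_{a,u}\le\frac\kappa{12}\,g_{a,u}+\sum_{i\in(a,u)}\operatorname{tr}(P_iE_{a,u}). \tag{9}$$
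Put
$$\Sigma=\sum_i\sum_{a\ne b}\operatorname{tr}\big(E_{a,v_a(i)}E_{b,v_b(i)}\big).$$
Sum (9) over all buckets. Using (7), Lemma 5 for each $i$, and Cauchy–Schwarz, we obtain
$$\tfrac32Rn\le\tfrac14Rn+Rn+\sqrt{Rn\,\Sigma}.$$
Thus $\Sigma\ge Rn/16$.

*Upper bound on the overlaps.* For $a\ne b$, exactly $d\,(\Gamma^{|a-b|})_{uv}$ walks have $v_a=u$ and $v_b=v$. The matrix $\Gamma^{|a-b|}$ differs from $\mathbf 1\mathbf 1^\top/q$ by at most $\lambda$ in norm. So the ordered pair $(a,b)$ contributes to $\Sigma$ at most
$$\frac dq\operatorname{tr}\Big(\sum_uE_{a,u}\sum_vE_{b,v}\Big)+d\lambda\Big(\sum_u\|E_{a,u}\|_F^2\sum_v\|E_{b,v}\|_F^2\Big)^{1/2}.$$
There are six ordered pairs, and (8) gives
$$\frac1{16}\le\frac\Sigma{Rn}\le6\Big(\frac{12dR}{q\kappa^2}+\frac{d\lambda}\kappa\Big)\le\frac{72dR}{q\kappa^2}+\frac1{32}.$$
Hence $R\ge q\kappa^2/(2304d)=d^{-\beta}N/2304$.

*Other lengths.* For large $N$, choose a square $q$ with $N\le qd\le2N$, and delete $qd-N$ columns. At most $\eta N$ rows are used. For the boundedly many remaining $N$, use no equations and decrease $c_0(\eta)$. The matrix $H_{\rm in}$ depends only on $\eta$, so the construction takes polynomial time. ∎

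### E. Proof of Theorem 2

Fix the dimensions of $H$. Let $Z(n,\kappa)$ be the set of complex matrices $H$ that have an $n\times n$ solution with $g(B)=n$ and $\operatorname{wt}(B)\le\kappa n$. We record three facts.

- The set $Z(n,\kappa)$ is constructible, by Chevalley's theorem.
- Both it and its Euclidean closure are invariant under invertible row operations and nonzero column scalings.
- If $\sigma(H)<\kappa$, then $H\in Z(n,\kappa)$ for some $n$, by Lemma 1.

**Lemma 6.** *Every $H$ in the Euclidean closure of $Z(n,\kappa)$ has $\sigma(H)\le2\kappa$.*

*Proof.* Let $H_j\to H$ with $H_j\in Z(n,\kappa)$. By Lemma 1, each $H_j$ has a balanced solution of size at most $n$ and ratio at most $\kappa$. Normalize it so that $\sum_i\|B_i\|_F^2=1$. Along a subsequence, the size is constant and the matrices $B_i,P_i,Q_i$ converge.

The limit $B$ is a nonzero solution of $H$. Its own range projections are dominated by the limiting projections, so they satisfy $\sum_iP_i\preceq\kappa I$ and $\sum_iQ_i\preceq\kappa I$. Summing (2) gives $\operatorname{wt}(B)\le2\kappa g(B)$. ∎

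We also use a standard dichotomy. A constructible subset of an irreducible complex variety is either dense in the Euclidean topology or contained in a proper subvariety. We apply this to a full matrix space and to the components of a product of complex orthogonal groups. In both cases, a proper subvariety meets the real points in a null set.

*Step 1: unrestricted matrices.* Let $p\ge\eta N$ and $\kappa=c_0(\eta)N/3$. Pad the matrix of Theorem 3 with zero rows to size $p\times N$. By Lemma 6, it lies outside the closure of every $Z(n,\kappa)$. Thus each $Z(n,\kappa)$ meets the real matrices in a null set. Taking the union over $n$, we find that
$$\sigma(H)\ge c_0(\eta)N/3\quad\text{for almost every }H\in\mathbb R^{p\times N}. \tag{10}$$

*Step 2: orthogonality constraints.* Let $a,b\le n_3$ satisfy $a+b-n_3\ge\max(2,\eta n_3)$. Put $p=\lfloor(a+b-n_3)/2\rfloor$, so that $p\ge\eta n_3/3$ and $2p\le\min(a,b)$. Let $K_1\in\mathbb R^{2p\times a}$ and $K_2\in\mathbb R^{2p\times b}$ be independent and uniformly distributed among the matrices with orthonormal rows. We claim that, almost surely,
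$$\sigma([K_1\ K_2])\ge c_1n_3/5 \tag{11}$$
for some $c_1=c_1(\eta)>0$.

Draw a Gaussian matrix $[G\ G_1\ G_2]$ with $p$ rows and with blocks of $2p$, $a-2p$ and $b-2p$ columns. Let the rows of $G'\in\mathbb R^{p\times2p}$ be a basis of $\ker G$. This subspace is uniformly distributed, like the row space of a Gaussian $p\times2p$ matrix. Apply (10) with the parameters $\eta/6$ and $1/2$. We may then fix a realization in which $G$ and $G'$ have rank $p$ and
$$GG'^\top=0,\qquad\sigma([G\ G_1\ G_2])\ge c_1n_3,\qquad\sigma(G')\ge c_1n_3 .$$
Define
$$H_0=\begin{pmatrix}G&G_1&-G&G_2\\G'&0&G'&0\end{pmatrix}.$$
Let $B=(B^1,B^2,B^3,B^4)$ be a solution of $H_0$. Then $(B^1-B^3,B^2,B^4)$ solves $[G\ G_1\ G_2]$, and $B^1+B^3$ solves $G'$. Each of these two tuples has weight at most $\operatorname{wt}(B)$. Together they have the same span as $B$, so $g(B)$ is at most the sum of their maximal ranks. Hence
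$$\sigma(H_0)\ge c_1n_3/2. \tag{12}$$

Suppose that (11) fails with positive probability. Then, for some $n$, the matrix $[K_1\ K_2]$ lies in $Z=Z(n,c_1n_3/5)$ with positive probability. Regard $K_1,K_2$ as the first $2p$ rows of a pair in $O(a,\mathbb C)\times O(b,\mathbb C)$. By the dichotomy, the pairs with $[K_1\ K_2]\in Z$ are dense in one component. Changing the signs of columns shows that they are dense in every component. So the closure $\overline Z$ contains every $[K_1\ K_2]$ whose two blocks have orthonormal rows.

For $\epsilon>0$, put
$$H_1=\begin{pmatrix}G&\epsilon G_1\\G'&0\end{pmatrix},\qquad H_2=\begin{pmatrix}-G&\epsilon G_2\\G'&0\end{pmatrix}.$$
As $\epsilon\to0$, both Gram matrices $\Delta_j=H_jH_j^\top$ tend to the invertible matrix $\Delta=\operatorname{diag}(GG^\top,G'G'^\top)$. Each $\Delta_j^{-1/2}H_j$ has orthonormal rows. Therefore
$$\Delta^{1/2}\big[\Delta_1^{-1/2}H_1\ \ \Delta_2^{-1/2}H_2\big]\in\overline Z .$$
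Divide the columns that contain $G_1$ and $G_2$ by $\epsilon$, and let $\epsilon\to0$. This gives $H_0\in\overline Z$. Lemma 6 now yields $\sigma(H_0)\le2c_1n_3/5$, contradicting (12). This proves (11).

*Step 3: the two transforms.* Whether (3) holds for all tensors depends only on $LM^{-1}$. We may therefore take $L$ and $M$ to be independent Haar matrices. There are finitely many pairs $S,T$, so it suffices to treat one.

Let $V$ be the span of the rows $l_k$ of $L$ with $k\in S$. Let $W$ be the span of the rows $m_k$ of $M$ with $k\in T$. Almost surely $V+W=\mathbb R^{n_3}$. For every $\mathcal A$, the tuple $B$ of the slices appearing in (3) then has $g(B)=g(\mathcal A)$.

If $|S|+|T|-n_3=1$, then $n_3\le1/\eta$. In this case (3) follows from $\operatorname{wt}(B)\ge g(B)$, provided that $c(\eta)\le\eta$.

Otherwise, use Step 2 with $a=|S|$ and $b=|T|$. Choose orthonormal vectors $z_1,\dots,z_{2p}\in V\cap W$ as a measurable function of $(V,W)$, and set
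$$(K_1)_{ik}=\langle z_i,l_k\rangle\quad(k\in S),\qquad(K_2)_{ik}=-\langle z_i,m_k\rangle\quad(k\in T).$$
Expanding $z_i$ in the two bases shows that $B$ solves $[K_1\ K_2]$, for every $\mathcal A$. Given $V$ and $W$, these bases are independent and uniformly distributed. So $K_1,K_2$ have the distribution of Step 2. By (11), almost surely,
$$\operatorname{wt}(B)\ge\frac{c_1}5\,n_3\,g(\mathcal A)$$
for all tensors of all sizes. The theorem follows with $c(\eta)=\min(\eta,c_1/5)$. ∎
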